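# Axiomatisability of Quantified Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Positive arbitrary public announcement logic* (APAL⁺) quantifies over announcements that cannot express ignorance. It has an infinitary axiomatisation, and it was left open whether it has a finitary one. We answer this by a dichotomy, for S5 models with a finite set of at least two agents and countably infinitely many atoms. Let the quantifier range over a class of epistemic formulas that contains the Booleans and is closed under conjunction, disjunction, subformulas, and substitution of Booleans for atoms. The resulting logic has a finitary axiomatisation if and only if every formula in the class is equivalent to a Boolean. Otherwise validity is $\Pi^1_1$-hard. In particular APAL⁺ is $\Pi^1_1$-complete, and it remains so if announcements have depth one and mention a single agent.

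We also consider announcements built from Booleans by conjunction and knowledge alone. Every bound on their depth gives a logic with a finitary axiomatisation. Even without a bound, it is decidable whether, in every model of a given epistemic formula, some sequence of them achieves a given epistemic goal.

## 1 Introduction and overview

In public announcement logic (PAL) [11], the formula $[\psi]\varphi$ says that $\varphi$ holds once the states refuting $\psi$ have been removed. Arbitrary public announcement logic (APAL) [2] adds $\Box\varphi$, which says that $[\psi]\varphi$ holds for every epistemic formula $\psi$. Its dual $\Diamond\varphi$ says that the goal $\varphi$ can be reached by public communication. With several agents APAL is undecidable [5].

A natural response is to allow fewer announcements. Ågotnes, van Ditmarsch and French [1] suggested two restrictions: positive formulas, and formulas of bounded epistemic depth. Depth zero gives Boolean arbitrary public announcement logic (BAPAL), which has a finitary axiomatisation [12]. Positive formulas give the logic APAL⁺ of van Ditmarsch, French and Hales [14]. They provide an infinitary axiomatisation and leave open whether there is a finitary one. They also announce that APAL⁺ is decidable, referring for the proof to a manuscript that we have not seen. The later paper [13] lists this as still to be shown.

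We determine how far such restrictions can go. Call a class of epistemic formulas a *fragment* if it contains the Booleans and is closed under conjunction, disjunction, subformulas, and substitution of Booleans for atoms. For a finite set of at least two agents and countably infinitely many atoms, we prove:

> BAPAL is the only logic quantifying over a fragment that has a finitary axiomatisation. For every fragment containing a formula that is not equivalent to a Boolean, validity is $\Pi^1_1$-hard.

In this setting APAL⁺ is therefore neither decidable nor finitarily axiomatisable. The same is true for every depth bound above zero, with or without positivity, and for APAL itself. The quantifier need only range over conjunctions and disjunctions of Booleans and formulas $K_b\beta$, with $\beta$ Boolean and $b$ one fixed agent.

Since announcements of depth one suffice, the proof cannot rely on their reaching arbitrarily far into a model. It relies on their having finitely many disjuncts. We arrange that the equivalence classes of $b$ represent pairs $(i,j)$, and that the pairs preserved by any announcement form a finite union of rectangles. A finite part of a diagonal is such a union, but an infinite part is not. This lets $\Diamond$ express finiteness. Most of the work is to enforce this picture in arbitrary S5 models, for all fragments at once.

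Closure under disjunction cannot be omitted. Among the motivating examples of [14] are protocols that stack acknowledgements, with messages such as $K_aK_bK_a\beta$. These need no disjunction above a knowledge operator. We show that quantifying over such messages up to a fixed depth gives a finitarily axiomatisable logic. We also decide, with no bound on depth or on the number of rounds, whether such a protocol can achieve an epistemic goal in every model of an epistemic precondition.

The closest earlier result is by Galimullin and Kuijer [6]. They prove that satisfiability for APAL *with common knowledge* is $\Sigma^1_1$-hard, using three agents, and they leave the case without common knowledge open. Like them, and like Miller and Moss [10], we reduce from Harel's recurring tiling problem [7]. Two devices come from [1, 5]: an agent who cannot distinguish any states, and tests saying that no announcement separates two states. The observation about rectangles is the familiar lower bound for equality in communication complexity [9], and our constraints on tables are modelled on functional and inclusion dependencies in databases. Baltag, Özgün and Vargas Sandoval [3] obtain a recursive axiomatisation by giving models a memory of their initial states. We keep the standard semantics.

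Section 2 defines the logics. Section 3 shows how to describe tables with the quantifier, and Section 4 uses tables to prove hardness. Section 5 completes the dichotomy. Section 6 treats acknowledgement protocols.

## 2 Public announcement logics

Throughout, $A$ is a finite set of at least two agents and $P$ is a countably infinite set of atoms.

### 2.1 Syntax and semantics

An *epistemic model* $M=(S,\sim,V)$ has a non-empty set $S$ of states, an equivalence relation $\sim_i$ for each $i\in A$, and a map $V:S\to\mathcal P(P)$. We call $V(s)$ the *valuation* of $s$. We write $[s]_i$ for the $\sim_i$-class of $s$, and $M_s$ for $M$ with designated state $s$. A *restriction* of $M$ is the model induced on a non-empty subset of $S$.

**Definition 2.1.** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid[\varphi]\varphi\mid\Box\varphi .$$
The duals of $K_i$, $[\psi]$ and $\Box$ are $L_i$, $\langle\psi\rangle$ and $\Diamond$. A formula is *epistemic* if it contains neither $[\cdot]$ nor $\Box$. It is a *Boolean* if it contains no modality at all.

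We take epistemic formulas to be in negation normal form, that is, built from literals, $\top$ and $\bot$ by $\wedge,\vee,K_i,L_i$. Their *depth* is the maximal nesting of modalities.

**Definition 2.2.** Let $F$ be a set of epistemic formulas. The logic APAL($F$) has the usual clauses for atoms and connectives, and
$$\begin{array}{lll}
M_s\models K_i\varphi&\text{iff}&M_t\models\varphi\text{ for all }t\sim_i s,\\
M_s\models[\psi]\varphi&\text{iff}&M_s\models\psi\text{ implies }(M|\psi)_s\models\varphi,\\
M_s\models\Box\varphi&\text{iff}&M_s\models[\alpha]\varphi\text{ for all }\alpha\in F.
\end{array}$$
Here $M|\psi$ is the restriction to the states satisfying $\psi$. These states *survive* the announcement of $\psi$. A *witness* for $\Diamond\varphi$ at $s$ is an $\alpha\in F$ with $M_s\models\langle\alpha\rangle\varphi$.

Equivalent formulas have the same effect when announced. We may therefore instantiate $\Box$ with any formula equivalent to a member of $F$.

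### 2.2 Fragments

**Definition 2.3.** A *fragment* is a set of epistemic formulas that contains all Booleans and is closed under $\wedge$, $\vee$, subformulas, and substitution of Booleans for atoms. It is *Boolean* if each of its members is equivalent to a Boolean.

The Booleans, the *positive* formulas (those without any $L_i$), and all epistemic formulas are fragments. They give BAPAL, APAL⁺ and APAL. Bounding the depth in a fragment, or restricting the agents that occur in it, again gives a fragment.

**Lemma 2.4.** *If a fragment $F$ is not Boolean, there are an agent $b$ and an operator $O\in\{K_b,L_b\}$ such that, for every Boolean $\beta$, the formula $O\beta$ is equivalent to a member of $F$.*

*Proof.* Take a shortest member of $F$ that is not equivalent to a Boolean. By closure under subformulas it has the form $O\psi$, with $\psi$ equivalent to a Boolean $\gamma$. Since $O\top\leftrightarrow\top$ and $O\bot\leftrightarrow\bot$ are valid, $\gamma$ is true under some valuation $V_1$ and false under some valuation $V_0$. Replace each atom by $\top$, $\bot$, $\beta$ or $\neg\beta$, according to whether it is true under both, neither, only $V_1$, or only $V_0$. This turns $\gamma$, and hence $\psi$, into an equivalent of $\beta$. ∎

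### 2.3 Finitary axiomatisations and tilings

A *finitary axiomatisation* consists of a decidable set of axioms and a decidable set of rule instances, each with finitely many premises, that together derive exactly the validities. If one exists, the validities are recursively enumerable. The converse holds by Craig's trick [4]. A $\Pi^1_1$-hard set is not recursively enumerable, nor even arithmetical.

A *tile system* $\mathcal T=(T,\mathit{Hor},\mathit{Ver},\tau_0)$ has a finite set $T$, two binary relations on $T$, and an element $\tau_0\in T$. A *recurring tiling* is a map $f:\mathbb N^2\to T$ such that $(f(i,j),f(i+1,j))\in\mathit{Hor}$ and $(f(i,j),f(i,j+1))\in\mathit{Ver}$ for all $i,j$, and $f(i,0)=\tau_0$ for infinitely many $i$.

**Theorem 2.5** (Harel [7]). *Whether a tile system has a recurring tiling is $\Sigma^1_1$-complete.*

**Proposition 2.6.** *If $F$ is a decidable set, validity in APAL($F$) is in $\Pi^1_1$.*

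*Proof.* Reading $\Box$ as a countable conjunction and announcements as relativisations translates each formula into $L_{\omega_1\omega}$. By the Löwenheim–Skolem theorem for that logic [8], a satisfiable formula has a countable model.

Given a model on a subset of $\mathbb N$, consider the relation "$\psi$ holds at $s$ after the sequence of announcements $\sigma$". The semantic clauses are arithmetical conditions on this relation. They determine it uniquely, by induction first on the nesting of $\Box$ in $\psi$ and then on the length of $\psi$. Satisfiability asserts that a model and such a relation exist, so it is $\Sigma^1_1$. ∎

## 3 Tables

In this section and the next, $F$ is a fragment that is not Boolean. We fix $b$ and $O$ as in Lemma 2.4, and an agent $a\neq b$.

Fix three atoms. Their eight complete conjunctions of literals are the *colours*, which we call
$$h,\quad x_0,\ x_1,\ y_0,\ y_1,\quad \mathit{key},\ \mathit{tag},\ \mathit{nil}.$$
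Every state of every model has exactly one colour. The *name colours* are $\mathcal N=\{x_0,x_1,y_0,y_1\}$.

**Definition 3.1.** A *table* is a pointed model $M_s$ in which $s$ has colour $h$. Its *heads* are the $h$-states in $[s]_a$. The *row* of a head $u$ is $[u]_b$, and the *body* is the union of the rows. We put
$$\mathsf{All}\,\varphi:=K_a(h\to\varphi),\qquad \mathsf{Some}\,\varphi:=L_a(h\wedge\varphi).$$

Designating another head changes neither the heads nor the rows. After an announcement made at a head, the heads are the surviving heads, and their rows are the surviving parts of their old rows.

We think of colours as columns and of valuations as entries. There are two obstacles to this reading. Announcements may depend on states outside the body, and a row may have several entries in one column. We deal with them in turn.

For a colour $c$ and a Boolean $\beta$, let $c\{\beta\}$ be $K_b(c\to\beta)$ if $O=K_b$, and $L_b(c\wedge\beta)$ if $O=L_b$. This formula is equivalent to a member of $F$. If a $b$-class has $c$-states and they all agree on $\beta$, then throughout the class $c\{\beta\}$ has the value that $\beta$ has at those states.

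### 3.1 What an announcement can see

Let
$$\mathsf{Flat}:=\mathsf{All}\,K_b\,\Box\bigwedge_{i\in A\setminus\{b\}}\ \bigwedge_{c\text{ a colour}}(K_ic\to K_aK_bc).$$

**Lemma 3.2.** *Let $M_s$ be a table satisfying $\mathsf{Flat}$ in which every row has a state not of colour $h$. Let $\alpha\in F$ have its atoms in $Q$. If two states of the body agree on $Q$, and their rows realise the same valuations of $Q$, then they agree on $\alpha$.*

*Proof.* Let $\theta\in F$ have the form $K_i\psi$ or $L_i\psi$ with $i\ne b$. We first show that $\theta$ is constant on the body.

Suppose $\theta$ is false at a state $t$ of the body, of colour $c$. Then $\theta$ is false throughout $[t]_i$. Announce $c\vee\theta$ at $t$. Afterwards $K_ic$ holds at $t$, and so by $\mathsf{Flat}$ does $K_aK_bc$. Hence, in $M$:

(†) if $t\sim_a t'\sim_b t''$, where $t'$ has colour $c$ and $t''$ does not, then $\theta$ is false at $t''$.

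Taking $t'=t$ shows that $\theta$ is false at all states of another colour in the row of $t$. There is such a state, and applying (†) to it shows that $\theta$ is false on the whole row. Now apply (†) to a head of that row, with $t'$ any head. Then $\theta$ is false somewhere in every row, and therefore on the whole body.

The lemma follows by induction on $\alpha$, whose subformulas belong to $F$. Literals and connectives are immediate, and modalities of agents other than $b$ were just treated. For $K_b$ and $L_b$, each state of either row agrees on $Q$ with some state of the other, and the induction hypothesis applies to that pair. ∎

For a colour $c\neq h$ we define
$$\begin{aligned}
\mathsf{Split}_c&:=\mathsf{Some}\,L_bc\wedge\mathsf{Some}\,K_b\neg c,\\
\mathsf{Same}_c&:=[h\vee c]\,\Box\neg\mathsf{Split}_c,\\
\mathsf{Diff}_c&:=\langle h\vee c\rangle(\mathsf{Flat}\wedge\Diamond\,\mathsf{Split}_c).
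\end{aligned}$$
For a set $I$ of such colours, $\mathsf{Same}_I:=\bigwedge_{c\in I}\mathsf{Same}_c$ and $\mathsf{Diff}_I:=\bigvee_{c\in I}\mathsf{Diff}_c$.

**Lemma 3.3.** *Let $c\ne h$, and let $M_s$ be a table in which every row has a $c$-state.*

1. *If $M_s\models\mathsf{Same}_c$, then for each Boolean $\beta$ all heads agree on $L_b(c\wedge\beta)$, and all heads agree on $L_b(h\wedge\beta)$.*
2. *If all $h$-states of the body have the same valuation, and all $c$-states of the body have the same valuation, then $M_s\not\models\mathsf{Diff}_c$.*

*Proof.* Let $N=M|(h\vee c)$.

(1) Let $\gamma$ be $c\wedge\beta$ or $h\wedge\beta$. At a head, $L_b\gamma$ has the same value in $N$ as in $M$. Suppose two heads disagree on it. One of $L_b\gamma$ and $K_b\neg\gamma$ is equivalent to some $\theta\in F$. In $N$, $\theta$ is true on one of the two rows and false on the other. Announcing $h\vee\theta$ in $N$ keeps all heads, and keeps $c$-states in just one of these rows. This makes $\mathsf{Split}_c$ true, contrary to $\mathsf{Same}_c$.

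(2) Suppose $N_s\models\mathsf{Flat}$. By Lemma 3.2, each $\alpha\in F$ is constant on the $c$-states of the body of $N_s$. So after announcing $\alpha$, either every row has a $c$-state or none has, and $\mathsf{Split}_c$ is false. ∎

### 3.2 Simple tables

**Definition 3.4.** A table is *simple* if:

- all $h$-states of its body have the same valuation;
- for each head $u$ and each $c\in\mathcal N$, the row of $u$ has $c$-states, and these all have the same valuation.

The latter valuation is the *name* $c(u)$.

Let $\mathsf{Full}:=\mathsf{All}\bigwedge_{c\in\mathcal N}L_bc$, and let $\mathsf{Full}^+$ be the same formula with $c$ ranging over all eight colours. Take a new atom $e$. Define $\mathsf{Simple}:=\mathsf{Full}^+\wedge\mathsf{All}(S_1\wedge S_2\wedge S_3\wedge S_4)$, where
$$\begin{aligned}
S_1&:=K_b(\mathit{tag}\to e)\vee K_b(\mathit{tag}\to\neg e),\\
S_2&:=\Box(\mathsf{Full}^+\to\mathsf{Same}_{\mathit{nil}}),\\
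S_3&:=\Box\big((\mathsf{Full}^+\wedge\mathsf{Same}_{\mathit{key}})\to\mathsf{Same}_{\mathcal N}\big),\\
S_4&:=\Diamond\big(\mathsf{Full}^+\wedge\mathsf{Same}_{\mathit{key}}\wedge\mathsf{Some}\,L_b(\mathit{tag}\wedge e)\wedge\mathsf{Some}\,L_b(\mathit{tag}\wedge\neg e)\big).
\end{aligned}$$
Informally, each row has a twin with the same key, and the key determines the names. If a row had two entries in one column, we could delete one of them there while keeping it in the twin.

**Lemma 3.5.** *A table $M_s$ satisfying $\mathsf{Simple}$ is simple.*

*Proof.* By $\mathsf{Full}^+$ and $S_1$, each row has a *bit*, the value of $e$ at its tag states. By $S_4$ both bits occur. For a head $u$, let $\eta_u$ be whichever of $\mathit{tag}\{e\}$ and $\mathit{tag}\{\neg e\}$ is false at $u$. Within the body, $\eta_u$ is true exactly on the rows whose bit differs from that of $u$.

Suppose a literal $\ell$ is true at $s$ and false at an $h$-state of the body. By $S_2$, applied to the announcement $\top$, and Lemma 3.3(1), every row has a state satisfying $h\wedge\neg\ell$. Announce $\neg h\vee\ell\vee\eta_s$ at $s$. Then $\mathsf{Full}^+$ still holds, and so $\mathsf{Same}_{\mathit{nil}}$ holds by $S_2$. But the row of $s$ has lost all its $h\wedge\neg\ell$-states, while rows with the other bit are intact. This contradicts Lemma 3.3(1).

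Next fix a head $u$ and $c\in\mathcal N$. Let $\alpha$ witness $S_4$ at $u$. For $\theta\in F$ put
$$\alpha_\theta:=(\alpha\wedge\neg c)\vee(c\wedge\theta).$$
The models $M|\alpha_\theta$ and $M|\alpha$ differ only in their $c$-states. They therefore have the same restriction to $h\vee\mathit{key}$, so $(M|\alpha_\theta)_u\models\mathsf{Same}_{\mathit{key}}$. By $S_3$, $(M|\alpha_\theta)_u\models\mathsf{Same}_c$ whenever all its rows have a $c$-state.

Suppose the row of $u$ has $c$-states satisfying a literal $\ell$ and $c$-states satisfying $\neg\ell$. Taking $\theta=\top$ and using Lemma 3.3(1), the same is true of every head that survives $\alpha$. Now take $\theta=\ell\vee\eta_u$. Every surviving head keeps a $c$-state, so $\mathsf{Same}_c$ holds. The row of $u$ keeps no $c\wedge\neg\ell$-state. By $S_4$ a head with the other bit survives, and its row does keep one. This again contradicts Lemma 3.3(1). ∎

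If an announcement at a head of a simple table leaves $\mathsf{Full}$ true, the result is simple and the surviving heads keep their names. Moreover, Lemma 3.3 gives, for simple tables and $c\in\mathcal N$:

(★) If $\mathsf{Same}_c$ holds at a head, then all heads have the same $c$-name. If all heads have the same $c$-name, then $\mathsf{Diff}_c$ is false at every head.

### 3.3 Constraints on tables

A *name condition* is a Boolean combination of formulas $L_b(c\wedge p)$ with $c\in\mathcal N$ and $p\in P$. In a simple table, its value at a head depends only on the names of that head. Two heads *agree on* $I\subseteq\mathcal N$ if they have the same $c$-name for all $c\in I$. Define
$$\begin{aligned}
\mathsf{Iso}&:=\mathsf{All}\,\Diamond(\mathsf{Full}\wedge\mathsf{Same}_{\mathcal N}),\\
\mathsf{Pair}(\sigma,I,\chi)&:=\mathsf{All}\,\Box\big((\mathsf{Full}\wedge\mathsf{All}\,\sigma)\to(\mathsf{Diff}_I\vee\chi)\big),\\
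\mathsf{Link}(\sigma,I,\sigma')&:=\mathsf{All}\big(\sigma\to\Diamond(\mathsf{Full}\wedge\mathsf{Same}_I\wedge\mathsf{Some}\,\sigma')\big).
\end{aligned}$$

**Lemma 3.6.** *Let a simple table $M_s$ satisfy $\mathsf{Iso}\wedge\mathsf{Pair}(\sigma,I,\chi)$, where $\sigma$ is a name condition. Let the heads $u,v$ satisfy $\sigma$ and agree on $I$. Then $\chi$ holds at $u$ in some restriction that contains $u$, $v$ and all states not of colour $h$. In particular, if $\chi$ is $\mathsf{Same}_J$ with $J\subseteq\mathcal N$, then $u$ and $v$ agree on $J$.*

*Proof.* Let $\alpha_u,\alpha_v$ be the witnesses that $\mathsf{Iso}$ provides at $u$ and $v$. By (★), every head satisfying $\alpha_u$ has the names of $u$, and likewise for $v$. Announce $\alpha_u\vee\alpha_v\vee\neg h$ at $u$. Then $\mathsf{Full}$ holds, and every surviving head has the names of $u$ or those of $v$. So $\mathsf{All}\,\sigma$ holds and, by (★), $\mathsf{Diff}_I$ fails. Hence $\chi$ holds. The last claim follows from (★). ∎

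**Lemma 3.7.** *Let a simple table satisfy $\mathsf{Link}(\sigma,I,\sigma')$, where $\sigma'$ is built by $\wedge$ and $\vee$ from name conditions and formulas $L_b(\mathit{tag}\wedge p)$. Then every head satisfying $\sigma$ agrees on $I$ with some head satisfying $\sigma'$.*

*Proof.* After announcing a witness at the given head, some surviving head satisfies $\sigma'$. By (★) the two heads agree on $I$. Names are unchanged, and surviving tag states were present before the announcement. So the second head satisfies $\sigma'$ in the original table as well. ∎

## 4 The complexity of validity

Given a tile system $\mathcal T$, we construct a formula $\Phi_{\mathcal T}$ that is satisfiable exactly if $\mathcal T$ has a recurring tiling. We first give the formula, and then prove the two directions.

### 4.1 The formula

A row for the position $(i,j)$ will carry names for $i$ and $i+1$ in the columns $x_0,x_1$, with the even number in $x_0$. The columns $y_0,y_1$ do the same for $j$ and $j+1$. Rows for adjacent positions thus share three of their four names.

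Take new atoms $o$ (origin) and $m$ (mark), and treat each $\tau\in T$ as a further new atom. Put
$$X_0:=L_b(x_0\wedge e)\leftrightarrow L_b(x_1\wedge e),\qquad X_1:=\neg X_0,$$
and define $Y_0,Y_1$ in the same way from $y_0,y_1$.

In a simple table, the *$x$-pair* of a head $u$ is $(x_0(u),x_1(u))$. Its *parity* is the $\pi$ for which $X_\pi$ holds. Its *lower name* is then $x_\pi(u)$, and its *upper name* is $x_{1-\pi}(u)$. We use the same terms for $y$-pairs. Let
$$\begin{aligned}
\mathsf{Tile}_\tau&:=L_b(\mathit{tag}\wedge\tau), &
\mathsf{Mark}&:=\textstyle\bigvee_\pi(X_\pi\wedge L_b(x_\pi\wedge m)),\\
\mathsf{Low}&:=\textstyle\bigvee_\pi(Y_\pi\wedge L_b(y_\pi\wedge o)), &
\mathsf{High}&:=\textstyle\bigvee_\pi(Y_\pi\wedge L_b(y_{1-\pi}\wedge o)).
\end{aligned}$$

The formula $\mathsf{Grid}$ is the conjunction of the following, for all $\pi,\varepsilon\in\{0,1\}$ and $\tau\in T$.

- **(G1)** $\mathsf{Pair}(X_\pi,\{x_\varepsilon\},\mathsf{Same}_{x_{1-\varepsilon}})$ and $\mathsf{Pair}(Y_\pi,\{y_\varepsilon\},\mathsf{Same}_{y_{1-\varepsilon}})$.
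- **(G2)** $\mathsf{All}\bigvee_{\tau'\in T}\mathsf{Tile}_{\tau'}$, and $\mathsf{Pair}\big(\top,\mathcal N,\neg(\mathsf{Some}\,\mathsf{Tile}_\tau\wedge\mathsf{Some}\,\mathsf{Tile}_{\tau'})\big)$ for each $\tau'\ne\tau$.
- **(G3)** $\mathsf{Link}\big(X_\pi\wedge\mathsf{Tile}_\tau,\ \{x_{1-\pi},y_0,y_1\},\ X_{1-\pi}\wedge\bigvee_{(\tau,\tau')\in\mathit{Hor}}\mathsf{Tile}_{\tau'}\big)$.
- **(G4)** $\mathsf{Link}\big(Y_\pi\wedge\mathsf{Tile}_\tau,\ \{y_{1-\pi},x_0,x_1\},\ Y_{1-\pi}\wedge\bigvee_{(\tau,\tau')\in\mathit{Ver}}\mathsf{Tile}_{\tau'}\big)$.
- **(G5)** $\mathsf{Low}\wedge\mathsf{All}\,\neg\mathsf{High}\wedge\mathsf{All}\big((\mathsf{Low}\wedge\mathsf{Mark})\to\mathsf{Tile}_{\tau_0}\big)$.

The formula $\mathsf{Diag}$ is the conjunction of $\mathsf{Full}$, $\mathsf{Iso}$, and the following, for all $\pi,\rho\in\{0,1\}$.

- **(D1)** $\mathsf{Pair}(\top,\{x_0,x_1\},\mathsf{Same}_{\{y_0,y_1\}})$.
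- **(D2)** $\mathsf{Link}\big(X_\pi\wedge Y_\rho\wedge\neg\mathsf{Mark},\ \{x_{1-\pi},y_{1-\rho}\},\ X_{1-\pi}\wedge Y_{1-\rho}\big)$.

It says that the $x$-pair determines the $y$-pair, and that each unmarked row has a diagonal successor. With $\nu:=h\vee x_0\vee x_1\vee y_0\vee y_1$, we finally put
$$\mathsf{Rec}:=\mathsf{All}\,\langle\nu\rangle(\mathsf{Flat}\wedge\Diamond\,\mathsf{Diag}),\qquad
\Phi_{\mathcal T}:=h\wedge\mathsf{Simple}\wedge\mathsf{Iso}\wedge\mathsf{Grid}\wedge\mathsf{Rec}.$$
Announcing $\nu$ removes the auxiliary columns, so that the witness for $\Diamond\,\mathsf{Diag}$ cannot consult them.

### 4.2 From a tiling to a model

**Lemma 4.1.** *If $\mathcal T$ has a recurring tiling, then $\Phi_{\mathcal T}$ is true in a pointed model in which every agent other than $b$ has the universal relation.*

*Proof.* Let $f$ be a recurring tiling. The states of $M$ are the tuples $(i,j,\varepsilon,c)$ with $i,j\in\mathbb N$, $\varepsilon\in\{0,1\}$ and $c$ a colour. Two states are $b$-related if they agree on $(i,j,\varepsilon)$. All other relations are universal.

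Take atoms $r_0,r_1,\dots$ not occurring in $\Phi_{\mathcal T}$. The state $(i,j,\varepsilon,c)$ has colour $c$, and its other true atoms are as follows.

| colour | true atoms |
|---|---|
| $h$, $\mathit{nil}$ | none |
| $\mathit{key}$ | $r_{2^i3^j}$ |
| $\mathit{tag}$ | $f(i,j)$; $e$ if $\varepsilon=1$ |
| $x_{n\bmod2}$, for $n\in\{i,i+1\}$ | $r_n$; $e$ if $\lfloor n/2\rfloor$ is odd; $m$ if $f(n,0)=\tau_0$ |
| $y_{n\bmod2}$, for $n\in\{j,j+1\}$ | $r_n$; $e$ if $\lfloor n/2\rfloor$ is odd; $o$ if $n=0$ |

The designated state is $(0,0,0,h)$. A head with coordinates $(i,j)$ satisfies $X_{i\bmod2}$ and $Y_{j\bmod2}$, and its lower names are those of $i$ and $j$. This gives (G5). The formulas $\mathsf{Full}^+$, $S_1$ and the first part of (G2) are immediate.

In every restriction of $M$, the agents other than $b$ still have the universal relation. So $\mathsf{Flat}$ holds there, and $\mathsf{Diff}_c$ is equivalent to $\neg\mathsf{Same}_c$ at each head. By Lemma 3.3:

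(‡) In a restriction in which every row has its $c$-state, $\mathsf{Same}_c$ holds if and only if these states all have the same valuation.

This verifies the conjuncts that quantify over all announcements:

- All nil states have the same valuation, which gives $S_2$.
- The key determines $(i,j)$, which gives $S_3$.
- The parity of $i$ and either $x$-name determine $i$, and similarly for $j$. This gives (G1).
- The four names determine the tile, which gives the rest of (G2).

For the remaining conjuncts we need witnesses. Put
$$\delta_{i,j}:=\bigwedge_{n\in\{i,i+1\}}x_{n\bmod2}\{r_n\}\ \wedge\bigwedge_{n\in\{j,j+1\}}y_{n\bmod2}\{r_n\}.$$
In any restriction whose $b$-classes have all four name colours, $\delta_{i,j}$ is true exactly at the states with coordinates $(i,j)$. At a head with these coordinates, $\delta_{i,j}$ witnesses $S_4$ and the diamond in $\mathsf{Iso}$. The formulas $\delta_{i,j}\vee\delta_{i+1,j}$ and $\delta_{i,j}\vee\delta_{i,j+1}$ are witnesses for (G3) and (G4).

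For $\mathsf{Rec}$ at such a head, choose $n\geq0$ with $f(i+n,0)=\tau_0$. In $M|\nu$, announce
$$\delta_{i,j}\vee\delta_{i+1,j+1}\vee\dots\vee\delta_{i+n,j+n}.$$
The result satisfies $\mathsf{Full}$, and it satisfies $\mathsf{Iso}$ with the same witnesses as before. In it the first coordinate determines the second, so (D1) holds by (‡). The last position is marked. At every earlier position $(i+l,j+l)$, the formula $\delta_{i+l,j+l}\vee\delta_{i+l+1,j+l+1}$ is a witness for (D2). Hence $\mathsf{Diag}$ holds. ∎

### 4.3 From a model to a tiling

**Lemma 4.2.** *If $\Phi_{\mathcal T}$ is satisfiable, then $\mathcal T$ has a recurring tiling.*

*Proof.* Let $M_s\models\Phi_{\mathcal T}$. By Lemma 3.5 this is a simple table.

*The grid.* Among the $x$-pairs of its heads, say that $\mathbf x'$ *succeeds* $\mathbf x$ if their parities differ and the lower name of $\mathbf x'$ is the upper name of $\mathbf x$. By (G1) and Lemma 3.6, two $x$-pairs of equal parity that agree in one component are equal. So each $x$-pair has at most one successor and at most one predecessor. The same holds for $y$-pairs.

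By (G2) and Lemma 3.6, each head satisfies exactly one $\mathsf{Tile}_\tau$, and this $\tau$ depends only on its two pairs.

Suppose a head has pairs $(\mathbf x,\mathbf y)$. By (G3) and Lemma 3.7, some head has pairs $(\mathbf x',\mathbf y)$, where $\mathbf x'$ succeeds $\mathbf x$, and the two tiles are related by $\mathit{Hor}$. Likewise (G4) gives a head with pairs $(\mathbf x,\mathbf y')$, where $\mathbf y'$ succeeds $\mathbf y$, and the two tiles are related by $\mathit{Ver}$.

Starting from the pairs $(\mathbf x_0,\mathbf y_0)$ of $s$, we thus obtain sequences of successors $\mathbf x_0,\mathbf x_1,\dots$ and $\mathbf y_0,\mathbf y_1,\dots$ such that every $(\mathbf x_i,\mathbf y_j)$ belongs to some head. Let $f(i,j)$ be the tile of such a head. Then $f$ respects $\mathit{Hor}$ and $\mathit{Ver}$.

The pairs $\mathbf y_j$ are all different. Indeed, by (G5) the lower name of $\mathbf y_0$ contains $o$, and no upper name of a $y$-pair does. So $\mathbf y_0$ has no predecessor. If $\mathbf y_j=\mathbf y_l$ with $j<l$, uniqueness of predecessors would give $\mathbf y_0=\mathbf y_{l-j}$, which has one.

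*Recurrence.* The value of $\mathsf{Mark}$ at a head depends only on its $x$-pair. If $\mathbf x_i$ is marked, then $f(i,0)=\tau_0$ by (G5). Suppose, towards a contradiction, that there is an $n$ such that no $\mathbf x_i$ with $i\geq n$ is marked.

Let $u_0$ be a head with pairs $(\mathbf x_n,\mathbf y_0)$, and let $N=M|\nu$. By $\mathsf{Rec}$, we have $N_{u_0}\models\mathsf{Flat}$, and $N_{u_0}\models\langle\alpha\rangle\mathsf{Diag}$ for some $\alpha\in F$. The table $(N|\alpha)_{u_0}$ satisfies $\mathsf{Full}$, so it is simple and its heads have the same names as in $M$. By (D2), Lemma 3.7 and uniqueness of successors, it has for every $j$ a head $u_j$ with pairs $(\mathbf x_{n+j},\mathbf y_j)$.

Let $Q$ be the finite set of atoms in $\alpha$. There are $j<l$ such that $\mathbf y_j$ and $\mathbf y_l$ agree on $Q$ in both components. Let $v$ be a head of $M_s$ with pairs $(\mathbf x_{n+j},\mathbf y_l)$.

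In $N$, rows consist only of $h$-states and states of the four name colours. So the rows of $v$ and $u_j$ realise the same valuations of $Q$. The heads $v$ and $u_j$ themselves have the same valuation. By Lemma 3.2, $v$ survives $\alpha$ because $u_j$ does.

Now $v$ and $u_j$ are heads of $(N|\alpha)_{u_0}$ with the same $x$-pair. By (D1) and Lemma 3.6, applied to that table, they have the same $y$-pair. So $\mathbf y_j=\mathbf y_l$, a contradiction. ∎

**Theorem 4.3.** *Let $A$ be finite with at least two agents, let $P$ be countably infinite, and let $F$ be a fragment that is not Boolean. Then validity in APAL($F$) is $\Pi^1_1$-hard. If $F$ is a decidable set, validity is $\Pi^1_1$-complete.*

*Proof.* The formula $\Phi_{\mathcal T}$ is computable from $\mathcal T$. By Lemmas 4.1 and 4.2, $\neg\Phi_{\mathcal T}$ is valid if and only if $\mathcal T$ has no recurring tiling. Apply Theorem 2.5 and Proposition 2.6. ∎

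By Lemma 4.1, hardness persists on any class of models that includes those in which every agent other than $b$ has the universal relation.

## 5 Axiomatisation

The witnesses for $\mathsf{Rec}$ in Lemma 4.1 are disjunctions of unbounded length. We now show that a finitary axiomatisation exists whenever all announcements have one fixed shape. The argument is the usual passage to Henkin's general models.

**Proposition 5.1.** *Let $\theta(p_1,\dots,p_n)$ be an epistemic formula whose atoms are as displayed, and let $G$ be the set of all $\theta(\beta_1,\dots,\beta_n)$ with $\beta_1,\dots,\beta_n$ Boolean. Then APAL($G$) has a finitary axiomatisation.*

*Proof.* Given $\varphi$, consider first-order structures with a sort of states and a non-empty sort of sets. They have relations $\sim_i$, a membership relation, and a set constant for each atom of $\varphi$. Finitely many axioms say that each $\sim_i$ is an equivalence relation and that the sets are closed under complement and intersection.

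We translate $\varphi$ relative to a formula $D(y)$ that defines the current domain and is initially $y=y$. Atoms become membership statements, and $K_i$ becomes a quantifier over the $\sim_i$-related states in $D$. For $[\psi]\chi$ we translate $\chi$ relative to the conjunction of $D$ with the translation of $\psi$, on the condition that $\psi$ holds at the current state. For $\Box\chi$ we translate $[\theta(Z_1,\dots,Z_n)]\chi$ and quantify universally over the new set variables $Z_1,\dots,Z_n$.

By induction, this translation is correct for any epistemic model when the sets are its Boolean-definable sets. Conversely, take a countable structure satisfying the axioms, and let the infinitely many atoms outside $\varphi$ enumerate its sets. This gives an epistemic model whose Boolean-definable sets are exactly the sets of the structure.

By the Löwenheim–Skolem theorem, $\varphi$ is therefore valid if and only if its translation follows from the axioms. So the validities are recursively enumerable. ∎

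**Theorem 5.2.** *Let $A$ be finite with at least two agents, let $P$ be countably infinite, and let $F$ be a fragment. Then APAL($F$) has a finitary axiomatisation if and only if $F$ is Boolean.*

*Proof.* If $F$ is Boolean, the logic is BAPAL. A finitary axiomatisation is given in [12], and its existence also follows from Proposition 5.1 with $\theta=p_1$. Otherwise Theorem 4.3 applies. ∎

**Corollary 5.3.** *For a finite set of at least two agents and countably infinitely many atoms, validity in APAL⁺ is $\Pi^1_1$-complete. So APAL⁺ is undecidable and has no finitary axiomatisation. The same holds for APAL, and for both logics with announcements restricted to depth at most $d$, for any $d\geq1$.*

An *acknowledgement* is a formula built from Booleans by $\wedge$ and the operators $K_i$. For a word $w=i_1\dots i_n$ over $A$, write $K_w$ for $K_{i_1}\dots K_{i_n}$. Up to equivalence, the acknowledgements of depth at most $d$ are the Boolean instances of $\bigwedge_{|w|\leq d}K_wp_w$. Proposition 5.1 therefore gives:

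**Corollary 5.4.** *For finite $A$, countably infinite $P$ and every $d$, quantifying over the acknowledgements of depth at most $d$ gives a logic with a finitary axiomatisation.*

For $d\geq1$ these classes are not Boolean, and they meet every condition of Definition 2.3 except closure under disjunction. So that condition cannot be dropped from Theorem 5.2.

## 6 Acknowledgement protocols

A *protocol for $\psi$ in $M_s$* is a finite, possibly empty, sequence of acknowledgements $\alpha_1,\dots,\alpha_n$ with $M_s\models\langle\alpha_1\rangle\dots\langle\alpha_n\rangle\psi$. Its length, its atoms and the depth of its messages are unrestricted.

**Theorem 6.1.** *For finite $A$ it is decidable, given epistemic formulas $\varphi$ and $\psi$, whether every pointed model of $\varphi$ has a protocol for $\psi$.*

*Proof.* Let $d\geq1$ bound the depths of $\varphi$ and $\psi$. Let $Q$ be a finite non-empty set containing their atoms, and let $\Gamma$ be the set of complete conjunctions of literals over $Q$. Call a protocol *short* if each message is a non-empty conjunction of formulas $K_w\neg\gamma$ with $|w|\leq d$ and $\gamma\in\Gamma$, and no $\gamma$ is used in two messages.

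Up to equivalence there are finitely many sequences of this form, and we can list them. So the claim that every model of $\varphi$ has a short protocol is the validity of one PAL formula, which is decidable by reduction to S5 [11]. It remains to show that if every model of $\varphi$ has a protocol, then every model of $\varphi$ has a short one.

Let $M_s\models\varphi$. We may assume that all atoms outside $Q$ are false everywhere. We enlarge $M$ so that deep acknowledgements become false.

A word is *reduced* if no letter is immediately repeated. Let $H$ be the frame whose points are the pairs $(\gamma,w)$ with $\gamma\in\Gamma$ and $w$ reduced of length at most $d$, where all pairs with empty $w$ are identified to a root $g$. Its relation $\sim_i$ is the least equivalence relation linking each point $(\gamma,wi)$ with $(\gamma,w)$.

Form the product $M\times H$, with relations taken componentwise and valuations taken from $M$. For each $(\gamma,w)$ with $|w|=d$, each agent $i$ other than the last letter of $w$, and each $i$-class $C$ of $M$, add one new state to the $i$-class $C\times\{(\gamma,w)\}$. This *$\gamma$-alarm* satisfies $\gamma$, satisfies no atom outside $Q$, and is alone in its class for every other agent. Call the result $M^*$.

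Let $N$ be a restriction of $M$ containing $s$, and let $E\subseteq\Gamma$. A restriction of $M^*$ is an *$(N,E)$-model* if:

- its states other than alarms form a product $N\times H'$, where $H'$ contains $g$ and all $(\gamma,w)$ with $\gamma\notin E$;
- none of its states satisfies a member of $E$;
- for $\gamma\notin E$, it contains every $\gamma$-alarm whose class $C$ meets $N$.

Thus $M^*$ is an $(M,\emptyset)$-model. The projection from $N\times H'$ to $N$ is a bisimulation, and no alarm is within $d$ steps of $(s,g)$. So in an $(N,E)$-model, $(s,g)$ agrees with $N_s$ on $\varphi$ and on $\psi$.

Consider an acknowledgement that is true at $(s,g)$ in an $(N,E)$-model. In that model it is equivalent to a conjunction $\alpha$ of formulas $K_w\neg\gamma$ with $w$ reduced and $\gamma\notin E$. Each such $w$ has length at most $d$. Otherwise its first $d+1$ letters would lead from $(s,g)$ to a $\gamma$-alarm.

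An alarm has only one non-singleton class, so it creates no new paths between other states. Hence $K_w\neg\gamma$ fails at $(t,g')$ exactly if it fails at $t$ in $N$, or a path labelled $w$ leads from $(t,g')$ to a $\gamma$-alarm. By reflexivity and the third condition above, the second alternative depends on $g'$ alone. It does not occur for $g'=g$, nor for $g'=(\gamma',w')$ with $\gamma'\neq\gamma$, because these points are more than $d$ steps from every $\gamma$-alarm. Finally, for $\gamma'\neq\gamma$, a $\gamma'$-alarm satisfies $K_w\neg\gamma$ whenever another state of its non-singleton class does.

It follows that $\alpha$ is true at $s$ in $N$, and that announcing it gives an $(N|\alpha,E')$-model, where $E'$ is $E$ together with the $\gamma$ used in $\alpha$.

Since $M^*_{(s,g)}\models\varphi$, it has a protocol for $\psi$. Rewrite its messages one after another as above, and discard empty conjunctions. The result is a short protocol for $\psi$ in $M_s$. ∎

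## 7 Conclusion

For a finite set of at least two agents and infinitely many atoms, quantifying over a fragment gives either BAPAL or a $\Pi^1_1$-hard logic. In that setting the infinitary rule of APAL⁺ cannot be replaced by finitary ones, and bounding the depth of announcements does not help. Forbidding disjunction above knowledge does help: it gives finitary axiomatisations at every fixed depth, and a decidable protocol existence problem at unbounded depth.

Our hardness proof uses the finiteness of $A$ to write down $\mathsf{Flat}$, and the infinity of $P$ to supply names. It does not cover APAL⁺ with infinitely many agents or with finitely many atoms. We also leave open whether the full logic quantifying over acknowledgements of unbounded depth has a finitary axiomatisation.
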